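# FAST NOISY SUPPORT RECOVERY WITH ONE FIXED MATRIX AT POLYNOMIAL SPARSITY: THE PRICE OF ARBITRARY ALPHABETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse-graph codes recover an $n$-dimensional $k$-sparse signal from noisy measurements in sublinear time when the matrix is drawn independently of the signal. This paper studies one fixed matrix that must serve all signals. We assume that $n\le k^{O(1)}$ and that the nonzero entries are at least a constant multiple of the noise level. Under Gaussian noise, a fixed matrix with $O(k\log n)$ rows and squared column norms $O(\log n)$ recovers the exact support of every such real signal, with high probability, in $O(k^{3/2})$ operations.

For $\{0,\pm1\}$ matrices with $O(k\log n)$ rows and $n\ge k^{4/3}\log n$, the alphabet has a polynomial price. Column weight $O(\log n)$ suffices for a known discrete alphabet. For arbitrary alphabets, any weight $\omega(k^{1/3})$ suffices. Weight $o(k^{1/3})$ fails for almost every signing of every sparsity pattern, and for every matrix with orthogonal rows. Under worst-case bounded errors, every matrix needs weight $\Omega(k/\log n)$. This is attained up to logarithmic factors at a large enough constant signal-to-noise ratio.

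## I. Introduction

In compressive sensing, a sparse signal is reconstructed from far fewer linear measurements than it has entries. Dense random matrices do this stably for all sparse signals at once [1]. With $O(k\log n)$ rows they also allow exact support recovery in Gaussian noise [2]. Their decoders, however, examine all $n$ columns.

Designs based on low-density parity-check (LDPC) codes avoid that cost. Chen and Guo [3] placed channel codes inside the bins of a sparse graph and obtained a $\{0,\pm1\}$ matrix. Their scheme uses $O(k\log n)$ measurements and operations for a known discrete alphabet. For arbitrary amplitudes it uses $O(k\log^2 n)$, because estimation errors propagate during peeling. Li et al. [4] recover a large fraction of the support of a continuous-valued signal with $O(k\log(n/k)\log\log(n/k))$ measurements.

Both guarantees require a matrix drawn independently of the signal. The matrix of [3] cannot serve all signals when $n\ge k^{1+\Omega(1)}$. Its left degree is constant, so by averaging, some set of bins with at most $k/2$ rows contains $k$ whole columns. These columns are linearly dependent.

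Sublinear decoders for a fixed matrix are known without measurement noise [5], [6], and with errors bounded in terms of a norm of the noise [7]. The Euclidean norm of Gaussian noise grows like $\sqrt m$, where $m$ is the number of rows. A bound in terms of that norm gives the exact support only when the column energy is of order $m$. On the converse side, restricted isometries need dense columns [8], and kernels of sparse random matrices contain nearly sparse vectors [9]. Neither result determines the column weight needed for support recovery.

In this paper, we ask whether the gap between discrete and arbitrary alphabets is inherent once the matrix is fixed. For $n\le k^{O(1)}$ and a constant signal-to-noise ratio (SNR), there are four contributions.

First, column weight $O(\log n)$ suffices to list $8k$ indices that contain the support, in time $O(k^{1+\alpha})$ for any fixed $\alpha>0$. It also suffices to recover every signal over a known discrete alphabet.

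Second, one real matrix recovers the exact support for arbitrary amplitudes in Gaussian noise, in time $O(k^{3/2})$. For $n\ge k^{1+\Omega(1)}$ its column energy is order-optimal, and so is its number of rows at that energy. We know of no earlier fixed-matrix scheme that attains both orders in time polynomial in $k$ and $\log n$.

Third, among randomly signed $\{0,\pm1\}$ matrices with $O(k\log n)$ rows and $n\ge k^{4/3}\log n$, the column weight threshold for exact support recovery in Gaussian noise is $k^{1/3}$, with no logarithmic factor.

Fourth, for bounded errors, the worst-case model of quantization, every matrix with $m\le n/2$ rows and column energy $d$ needs $md=\Omega(k^2)$. At a large enough constant SNR this is attained within a factor $O(\log^2 n)$ for $k^{2/3}\log n\le d\le k\log n$.

The decoder builds on several known ideas:

- The list stage combines Viderman's erasure-finding algorithm [10] with two-layer hashing [5], [11] and prefix search [12].
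- The estimation stage uses the error propagation graph of [3]. Its contraction on expanders is a form of the $\ell_1$ isometry of [13].
- The correction stage is a one-step debiasing, as in [14]. Here the decoder also computes weights on the error propagation graph and uses them to select measurements.

## II. System Model

The measurements are
$$y=Ax+z,\qquad A\in\mathbb R^{m\times n}.$$
The signal is any member of
$$\mathcal X=\{x\in\mathbb R^n:\ |\mathrm{supp}(x)|\le k,\ |x_i|\ge\delta \text{ for all } i\in \mathrm{supp}(x)\}.$$
There is no upper bound on the amplitudes. *Gaussian noise* has independent $\mathcal N(0,\sigma^2)$ entries. *Bounded errors* satisfy $\|z\|_\infty\le\Delta$ and may depend on $A$ and $x$. Under Gaussian noise, a matrix and a decoder have error probability
$$P_e=\sup_{x\in\mathcal X}\mathsf P_z\{\mathrm{supp}(\hat x)\ne\mathrm{supp}(x)\}.$$
Fix $\eta\in(0,\delta/2]$. An estimate is *accurate* if it has the correct support and $\|\hat x-x\|_\infty<\eta$.

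The *column weight* of $A$ is the largest number of nonzero entries in a column. Its *column energy* is the largest squared norm of a column.

A *generalized LDPC matrix of weight $d$* has entries in $[-1,1]$ and rows partitioned into bins, such that the bins met by any one column contain at most $d$ rows in total. Every $\{0,\pm1\}$ matrix of column weight $d$ qualifies, with one row per bin. A *signing* multiplies the part of each column in each bin by $\pm1$. A *random signing* uses independent uniform signs.

Throughout, $k\le n\le k^\beta$ for a fixed $\beta$, and $k$ is sufficiently large. Constants, including the positive constants $c$ and $C$, may depend on $\beta$, $\delta/\sigma$, $\eta/\sigma$ and the parameter $\alpha$ below. Logarithms are binary, $Q$ is the standard Gaussian tail function, and $\mathbf e_i$ is a coordinate vector.

An arithmetic operation, a comparison, or a lookup in the stored design costs one operation. A running time is sublinear when it is $o(n)$. The designs are shown to exist by the probabilistic method and are not explicit.

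## III. Measurement Matrix Design

The following heuristic shows the obstacle; Theorem 3(b) makes it precise. Let column $i$ have weight $d$, and let the support contain about $k/d$ other columns on each of its rows. Changing each of those amplitudes by $\delta d/k$ imitates $x_i=\delta$ on the rows of $i$. The energy left on the other rows is only about $\delta^2d^3/k$. A discrete alphabet forbids such small changes, but a continuous one does not.

Our matrix stacks three blocks. Block $A_1$ locates candidates, $A_2$ estimates them, and $A_3$ corrects the estimates.

A $(D,b)$ *hash graph* has $D$ layers of $b$ right nodes, and joins every left node to one right node in each layer. Write $\Gamma(S)$ for the neighbors of a set $S$. The graph is a $(K,\epsilon)$-*expander* if $|\Gamma(S)|\ge(1-\epsilon)D|S|$ whenever $|S|\le K$. A *singleton of $S$* is a right node with exactly one neighbor in $S$. The following facts are standard, and (iii) is the argument of [10].

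**Lemma 1.** *Let $\epsilon\le1/4$.*

*(i) A $(K,\epsilon)$-expander on at most $N$ left nodes, where $N\ge3$, exists if $(eK/(\epsilon b))^{\epsilon D}\le N^{-2}$.*

*(ii) In such an expander, a set $S$ with $|S|\le K$ has at least $(1-2\epsilon)D|S|$ singletons. Hence all but at most $8\epsilon|S|$ members of $S$ are adjacent to at least $3D/4$ singletons.*

*(iii) Let $F$ be a set of right nodes with $4|F|<KD$. Let $u_1,\dots,u_s$ be distinct left nodes such that each $u_j$ has at least $D/2$ neighbors in $F\cup\Gamma(\{u_1,\dots,u_{j-1}\})$. Then $s\le4|F|/D$.*

*Proof.* For (i), choose all edges uniformly and expose the edges of an $s$-set one at a time. Each repeats an earlier endpoint with conditional probability at most $K/b$. Thus $\epsilon Ds$ or more repeats occur with probability at most $(eK/(\epsilon b))^{\epsilon Ds}\le N^{-2s}$. The union bound gives $\sum_{s\ge1}N^{-s}<1$.

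For (ii), suppose $S$ has $n_1$ singletons and $n_2$ other neighbors. Then $n_1+n_2\ge(1-\epsilon)D|S|$ and $n_1+2n_2\le D|S|$, which gives the first claim. Markov's inequality gives the second.

For (iii), let $s'=\min(s,K)$. Counting the neighbors of the first $s'$ nodes gives $3Ds'/4\le|F|+Ds'/2$. So $s'\le4|F|/D<K$, and $s=s'$. ∎

**List block.** Fix $\alpha\in(0,1)$ and let $q=\lceil k^{\alpha/2}\rceil$. Write each index $i\in\{0,\dots,n-1\}$ in base $q$, with digits $i_1,\dots,i_\rho$, where $\rho=\lceil\log n/\log q\rceil=O(1)$.

By Lemma 1(i), there is a $(J,kq)$ hash graph on the indices, with $J=O(1)$, that is a $(k,1/8)$-expander. We call it the *outer graph*. Let $g_t(i)$ be the neighbor of $i$ in its layer $t$. Define the label maps
$$\nu_{t,\ell}(i)=(g_t(i),i_1,\dots,i_\ell)\quad(1\le t\le J,\ 0\le\ell\le\rho),\qquad \nu_*(i)=i .$$
The label set of $\nu_{t,\ell}$ consists of all $kq^{\ell+1}\le n^4$ possible tuples.

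Set $K=41k$ and $\epsilon=1/(32(\rho+2))$. Let $b$ be the least power of two with $b\ge2eK/\epsilon$. Let $D$ be the least multiple of $8$ with $D\ge8\epsilon^{-1}\log n$. Thus $b=O(k)$ and $D=\Theta(\log n)$. By Lemma 1(i), each label set carries a $(D,b)$ hash graph that is a $(K,\epsilon)$-expander. The graph for $\nu_*$ is the *master graph*.

Block $A_1$ has one sub-block for each label map. In it, column $i$ has entries $\pm1$ at the neighbors of the label of $i$, and zeros elsewhere. The signs are arbitrary. Each row is repeated a constant number $c_0$ of times, and its copies form one bin. Hence $A_1$ has $O(k\log n)$ rows and column weight $O(\log n)$.

**Estimation block.** Let $E$ be the $bD\times n$ adjacency matrix of the master graph, with arbitrary signs and with rows ordered by layer. Let $h\le b$ be a power of two, and let $H_h$ be the Walsh–Hadamard matrix of order $h$. Set
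$$A_2=(I\otimes H_h)E .$$
Each group of $h$ rows is a bin and lies within one layer. Every column of $A_2$ therefore consists of $D$ signed Hadamard codewords. Its entries lie in $\{0,\pm1\}$ and its weight is $hD$.

**Correction block.** Let $A_3=W$ be a signed adjacency matrix of a $(d,b_W)$ hash graph on the indices, with neighborhoods $\Gamma_W$. The graph is chosen in the proof of each theorem. In Theorem 2, the blocks $A_2$ and $A_3$ are also rescaled.

## IV. Recovery Algorithm Design

The first stage never subtracts an estimate, so no estimation error propagates in it. It treats a measurement touched by a known candidate as possible evidence for further candidates.

> **Algorithm 1: List recovery**
>
> Average the $c_0$ copies of each measurement of $A_1$, and set $L=\emptyset$.
>
> A right node is *marked* if its average has magnitude at least $\delta/2$, or if it is adjacent to the label of an index in $L$. A label is *active* if at least $D/2$ of its neighbors are marked.
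>
> Repeat $\lfloor\log k\rfloor+1$ times:
>
> 1. For each $t$, scan the $kq$ labels of level $0$ and retain the active ones.
> 2. For each $t$ and $\ell=1,\dots,\rho$, test the $q$ one-digit extensions of every label retained at level $\ell-1$. Retain the active ones.
> 3. Each label retained at level $\rho$ spells an integer $i$. Add $i$ to $L$ if $i<n$ and $i$ is active in the master graph.
> 4. Update the marks.

We will show that $L\supseteq\mathrm{supp}(x)$ and $|L|\le8k$. The decoder declares failure if it exceeds its operation budget or if $|L|>8k$.

**Peeling.** Put $D'=7D/8$. By Lemma 1(ii), every nonempty subset of $L$ has a member adjacent to at least $D'$ of its singletons in the master graph. Removing such members one at a time gives an order $\prec$ on $L$. It also gives sets $B_j\subseteq\Gamma(j)$ of size $D'$, such that no index after $j$ has a neighbor in $B_j$. In particular, the sets $B_j$ are disjoint.

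Inverting the Hadamard transforms in the second block gives $u=Ex+z'$. In the order $\prec$, compute
$$\tilde x_j=\frac1{D'}\sum_{r\in B_j}E_{rj}\Big(u_r-\sum_{j'\prec j}E_{rj'}\tilde x_{j'}\Big).\tag{1}$$
The error propagation graph has edge weights $M_{jj'}=|B_j\cap\Gamma(j')|/D'$ for $j'\prec j$, and $M_{jj'}=0$ otherwise. Along with (1), compute the node weights
$$\omega_j=1+\sum_{j'\prec j}M_{jj'}\omega_{j'} .\tag{2}$$

**Correction.** Let $w=Wx+z''$ be the measurements of the third block. Define the *load* of row $r$ as
$$\Omega_r=\sum_{j\in L:\ r\in\Gamma_W(j)}\omega_j .$$
For $i\in L$, let $R_i$ consist of the $\lceil d/2\rceil$ rows of $\Gamma_W(i)$ with the smallest loads. Under bounded errors, take $R_i=\Gamma_W(i)$ instead. Compute
$$\check x_i=\frac1{|R_i|}\sum_{r\in R_i}W_{ri}\Big(w_r-\sum_{j\in L\setminus\{i\}}W_{rj}\tilde x_j\Big).\tag{3}$$
The output is $\hat x_i=\check x_i$ if $i\in L$ and $|\check x_i|\ge\delta/2$, and $\hat x_i=0$ otherwise.

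To find the peeling order, store at each right node the number and the index sum of its remaining neighbors. Also store, for each index, its number of singletons. The order then costs $O(kD)$ operations. With running sums at the right nodes, (1) and (2) cost the same. The Hadamard transforms cost $O(k\log^2n)$. With row sums and linear-time selection, the correction costs $O(kd+db_W)$.

## V. Main Results and Proof

All four theorems assume $k\le n\le k^\beta$ with $k$ sufficiently large.

**Theorem 1.** *There is a set $\mathcal E$ of noise vectors for $A_1$ that has Gaussian probability at least $1-1/n$, contains every $z$ with $\|z\|_\infty<\delta/2$, and has the following property. For all $z\in\mathcal E$ and all $x\in\mathcal X$, Algorithm 1 returns $L\supseteq\mathrm{supp}(x)$ with $|L|\le8k$ in $O(k^{1+\alpha})$ operations. If the entries of $x$ lie in a known alphabet of constant size and minimum distance at least $\delta$, then $x$ is recovered exactly from $A_1$ within the same bound.*

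**Theorem 2.** *There is a real matrix with $O(k\log n)$ rows and column energy $O(\log n)$ such that, for every $x\in\mathcal X$ under Gaussian noise, the estimate is accurate with probability at least $1-2/n$. Decoding takes $O(k^{3/2})$ operations.*

*If $n\ge k^{1+\Omega(1)}$, every matrix that allows $P_e\le1/2$ has column energy $\Omega(\log n)$. If its energy is $O(\log n)$, it has $\Omega(k\log n)$ rows.*

**Theorem 3.** *Consider Gaussian noise.*

*(a) Let $k^{1/3}\le d\le k^{2/5}$. There is a generalized LDPC matrix of weight at most $3d$, with entries in $\{0,\pm1\}$ and $O(k\log n)$ rows, with the following property. For every signing and every $x\in\mathcal X$, the estimate is accurate with probability at least*
$$1-Ce^{-cd^3/k}-2/n .$$
*Decoding takes $O(kd)$ operations.*

*(b) Take any generalized LDPC matrix of weight $d$ with $n\ge8m$, and let $\theta\in(0,1)$. With probability at least $1-\theta$ over a random signing, every decoder has*
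$$P_e\ge Q\left(\frac{\delta}{2\sigma}\sqrt{\frac{64d^3}{k-1}+\frac{32dm}{\theta n}}\right).\tag{4}$$
*If rows in different bins are orthogonal, then (4) holds for the matrix itself, without the second term under the root.*

Suppose $m=O(k\log n)$ and $n\ge k^{4/3}\log n$. By part (a), any weight budget $\omega(k^{1/3})$ gives $P_e\to0$. By part (b) with $\theta=\sqrt{dm/n}$, weight $o(k^{1/3})$ gives $P_e\ge1/2-o(1)$ for all but a vanishing fraction of signings, whatever the graph and subcodes.

**Theorem 4.** *Consider bounded errors.*

*(a) Let $k^{2/3}\log n\le d\le k\log n$. There are a constant $C_\beta\ge1$ and a $\{0,\pm1\}$ matrix with column weight at most $3d$ and $O(k^2\log^2n/d)$ rows such that the following holds if $\delta>2C_\beta\Delta$. For all $x\in\mathcal X$ and all errors, the support is recovered exactly and $\|\hat x-x\|_\infty\le C_\beta\Delta$. Decoding takes $O(kd)$ operations.*

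*(b) Let $A$ be any real matrix with column energy at most $d$ and $n\ge2m$. If some decoder recovers the support for all $x\in\mathcal X$ and all errors, then $md\ge c(\Delta/\delta)^2k^2$ for an absolute constant $c>0$.*

We begin with the list stage, which all the constructions share.

### Proof of Theorem 1

Call a right node *bad* if its averaged noise has magnitude at least $\delta/2$. Let $\mathcal E$ be the event that each sub-block has at most $kD$ bad nodes and each label has at most $D/8$ bad neighbors. This event does not involve $x$. It holds whenever $\|z\|_\infty<\delta/2$.

Under Gaussian noise, nodes are bad independently with some probability $\pi$. Choose $c_0$ so large that $2\pi^{1/8}\le1/2$ and $2^{b/k}\pi\le1/2$. A sub-block then violates $\mathcal E$ with probability at most
$$n^42^D\pi^{D/8}+2^{bD}\pi^{kD}\le n^42^{-D}+2^{-kD}\le2n^{-4}.$$
There are $O(1)$ sub-blocks, so $\mathsf P(\mathcal E)\ge1-1/n$. From now on assume $\mathcal E$.

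*List size and time.* A node marked by its measurement is either bad or adjacent to the label of a support index. Each sub-block thus has at most $2kD$ such nodes. Apply Lemma 1(iii) to the master graph, with $F$ the set of these nodes and the indices in their order of insertion. It gives $|L|\le8k$ at all times.

Every sub-block therefore has at most $10kD$ marked nodes. By Lemma 1(iii) again, it has at most $40k$ active labels. A round costs $O(kqD)$ operations, and the total is $O(kq\log^2n)=O(k^{1+\alpha})$.

*Progress.* Let $U=\mathrm{supp}(x)\setminus L$ at the start of a round. Apply Lemma 1(ii) to the outer graph. In some layer $t$, at least $3|U|/4$ members of $U$ share their value of $g_t$ with no other member. Call these members *isolated*. An isolated index shares none of its labels $\nu_{t,\ell}$ or $\nu_*$ with another member of $U$.

Now apply Lemma 1(ii) to the $\rho+2$ sets $\nu_{t,0}(U),\dots,\nu_{t,\rho}(U),\nu_*(U)$. In total, at most $8\epsilon(\rho+2)|U|=|U|/4$ labels are adjacent to fewer than $3D/4$ singletons of their set. So at least $|U|/2$ isolated indices $i$ have at least $3D/4$ singletons at each of these $\rho+2$ labels.

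Consider one such singleton. If it is adjacent to the label of an index in $L$, it is marked. Otherwise $i$ is the only support index that contributes to it. Its noiseless value is then $\pm x_i$, so it is marked unless it is bad.

Each of these labels of $i$ thus has at least $5D/8$ marked neighbors and is active. The search reaches $i$ and adds it to $L$. Hence $|U|$ at least halves in every round, and $U$ is empty at the end.

*Discrete alphabets.* Apply (1) to the master sub-block of $A_1$, with the mean replaced by the median rounded to the alphabet. Suppose the earlier values are exact. Then all but at most $D/8$ of the $7D/8$ terms are at distance less than $\delta/2$ from $x_j$. The rounded median equals $x_j$, and induction completes the proof. ∎

### Error propagation

For the remaining constructions take $\alpha=1/3$. Fix $x$ and a noise vector in $\mathcal E$ for the first block. This fixes $L$, $M$, $\omega$ and the sets $R_i$. Under Gaussian noise, $z'$ and $z''$ remain independent with independent Gaussian entries. Denote their variances by $\sigma_2^2$ and $\sigma_3^2$. Without rescaling, $\sigma_2^2=\sigma^2/h$ and $\sigma_3^2=\sigma^2$.

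Let $p_j=\tilde x_j-x_j$ for $j\in L$. The error propagation graph may have large components and many cycles. The next lemma shows that it still contracts errors in $\ell_1$.

**Lemma 2.** *We have $\sum_{j\in L}\omega_j\le10k$ and $\|p\|_1\le\frac76\sqrt{8k/D'}\,\|z'\|_2$. Under Gaussian noise, for every $a\in\mathbb R^L$, the variable $\sum_ja_jp_j$ is centered Gaussian with variance at most*
$$\frac{4\sigma_2^2}{3D}\sum_{j\in L}\omega_ja_j^2 .$$

*Proof.* Define the point errors $f_j=\frac1{D'}\sum_{r\in B_j}E_{rj}z'_r$. Since $L$ contains the support, (1) gives $p=f-\tilde Mp$, where $|\tilde M|\le M$ entrywise.

The sets $B_j$ are disjoint and $B_{j'}\subseteq\Gamma(j')$. Hence every column of $M$ sums to at most $(D-D')/D'=1/7$. The matrix $\Pi=\sum_{s\ge0}M^s$ therefore has column sums at most $7/6$. It dominates $(I+\tilde M)^{-1}$ entrywise in absolute value.

By (2), $\omega_j=\sum_{j'}\Pi_{jj'}$, so $\sum_j\omega_j\le\frac76\cdot8k\le10k$. Also $\|p\|_1\le\frac76\|f\|_1$, and Cauchy–Schwarz gives $\|f\|_1\le\sqrt{|L|/D'}\,\|z'\|_2$.

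Under Gaussian noise the $f_j$ are independent, with variance $\sigma_2^2/D'$. The variance in question is thus at most
$$\frac{\sigma_2^2}{D'}\sum_{j'}\Big(\sum_j|a_j|\Pi_{jj'}\Big)^2\le\frac{7\sigma_2^2}{6D'}\sum_{j'}\sum_ja_j^2\,\Pi_{jj'}=\frac{4\sigma_2^2}{3D}\sum_j\omega_ja_j^2 .\qquad∎$$

Next let $\xi_i=\check x_i-x_i$ and $V_i=\sum_{r\in R_i}(\Omega_r-\omega_i)$. The estimate is accurate whenever $|\xi_i|<\eta$ for all $i\in L$.

**Lemma 3.** *Consider Gaussian noise, and suppose that any two columns of $W$ share at most $\tau$ rows. Then $V_i\le10\tau k$, and $\Omega_r-\omega_i\le20\tau k/d$ for every $r\in R_i$. Moreover, $\xi_i$ is centered Gaussian with*
$$\mathrm{var}(\xi_i)\le\frac{2\sigma_3^2}{d}+\frac{16\tau\sigma_2^2}{3Dd^2}\,V_i .\tag{5}$$

*Proof.* By Lemma 2,
$$\sum_{r\in\Gamma_W(i)}(\Omega_r-\omega_i)\le\tau\sum_j\omega_j\le10\tau k .$$
This bounds $V_i$. For each $r\in R_i$, at least $d/2$ rows of $\Gamma_W(i)$ have load at least $\Omega_r$, which gives the second bound.

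By (3), $\xi_i$ is a signed average of $|R_i|$ entries of $z''$, minus $\sum_{j\ne i}a_jp_j$. Here $|a_j|\le2|R_i\cap\Gamma_W(j)|/d$. Therefore
$$\sum_{j\ne i}\omega_ja_j^2\le\frac{4\tau}{d^2}\sum_{j\ne i}\omega_j|R_i\cap\Gamma_W(j)|=\frac{4\tau V_i}{d^2},$$
and Lemma 2 gives (5). ∎

### Proof of Theorem 2

Choose a prime $d\in[\sqrt k,2\sqrt k]$, and set $b_W=d$ and $\tau=\lceil2\beta\rceil$. Assign to the indices distinct polynomials of degree at most $\tau$ over $\mathbb F_d$. In layer $s\in\mathbb F_d$, join each index to the value of its polynomial at $s$. This is the Kautz–Singleton construction [15]. It has at most $4k$ rows, and two columns share at most $\tau$ of them.

Take $h=1$ and use the blocks $A_1$, $\gamma E$ and $\gamma\sqrt{D/d}\,W$, where $\gamma$ is a constant. The column energy is $O(\log n)$. After the decoder undoes the scaling,
$$\sigma_2^2=\frac{\sigma^2}{\gamma^2},\qquad\sigma_3^2=\frac{\sigma^2d}{\gamma^2D}.$$
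Since $d^2\ge k$, Lemma 3 gives $\mathrm{var}(\xi_i)\le(2+54\tau^2)\sigma^2/(\gamma^2D)$. For $\gamma$ large enough, a union bound over $L$ gives $\mathsf P\{\max_i|\xi_i|\ge\eta\}\le1/n$. Adding $\mathsf P(\mathcal E^c)$ proves the error bound. The running time is dominated by the correction, which costs $O(k^{3/2})$.

For the converse, let the column energy be $\mathsf E$. Form $k$ disjoint groups of $\lfloor n/k\rfloor$ indices. Independently in each group, place one entry $\pm\delta$ at a uniform position with a uniform sign. Then $\mathbb E\|Ax\|_2^2\le k\mathsf E\delta^2$. Fano's inequality and the Gaussian capacity bound give
$$\frac k2\log\lfloor n/k\rfloor-1\le\frac m2\log\Big(1+\frac{k\mathsf E\delta^2}{m\sigma^2}\Big).$$
The left side is $\Omega(k\log n)$ and the right side is $O(k\mathsf E)$, so $\mathsf E=\Omega(\log n)$. If $\mathsf E=O(\log n)$, then $\kappa=m/(k\log n)$ satisfies $\kappa\log(1+C/\kappa)\ge c$. Hence $\kappa=\Omega(1)$. ∎

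### Proof of Theorem 3(a)

Using only $V_i\le10\tau k$ would require $d^3$ to be of order $k\log k$. To remove the logarithm, we show that only a few indices can have $V_i$ of order $k$.

Set $b_W=\lceil\sqrt k\rceil$, $s_0=\lfloor k^{1/20}\rfloor$ and $\tau=\lceil60\beta\rceil$.

**Lemma 4.** *There is a $(d,b_W)$ hash graph with the following property. For every set $I$ of $s$ indices, $1\le s\le s_0$, fewer than $s$ indices outside $I$ have more than $\tau$ neighbors in $\Gamma_W(I)$. For this graph, every $I\subseteq L$ with $|I|\le s_0$ satisfies*
$$\sum_{i\in I}V_i\le50\tau^2k .$$

*Proof.* Choose the edges uniformly and condition on those of $I$. Each outside index independently has more than $\tau$ neighbors in $\Gamma_W(I)$ with probability at most
$$(ds/b_W)^\tau\le k^{-\tau/20}\le n^{-3}.$$
The property therefore fails with probability at most $\sum_{s\ge1}n^{2s}n^{-3s}<1$. The case $s=1$ says that two columns share at most $\tau$ rows, so Lemma 3 applies.

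Let $|I|=s$ and $\lambda_0=20\tau k/d$. The sum $\sum_{i\in I}V_i$ runs over pairs $(i,r)$ with $i\in I$ and $r\in R_i$. By Lemma 3, each pair contributes at most $\lambda_0$. At most $s^2\tau$ pairs have $r$ adjacent to a second member of $I$, and these contribute at most $s^2\tau\lambda_0$.

The remaining pairs have distinct rows. Their contributions come from indices $j\in L\setminus I$, and every contributing $j$ has $\omega_j\le\lambda_0$. Such an index is counted at most $|\Gamma_W(j)\cap\Gamma_W(I)|$ times. This number is at most $\tau$, except for fewer than $s$ indices, for which it is at most $s\tau$. These pairs thus contribute at most $10\tau k+s^2\tau\lambda_0$.

Since $s^2\le d$, the total is at most $10\tau k+40\tau^2k$. ∎

Let $h$ be the largest power of two with $hD\le d$, so that $hD>d/2$. The stacked matrix has $O(k\log n)$ rows and weight at most $2d+O(\log n)\le3d$. Decoding costs $O(k^{4/3}+kd)=O(kd)$. No step above depends on the signs.

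Sort $L$ by decreasing $V_i$. By Lemma 4 and (5), the index of rank $s$ has
$$\mathrm{var}(\xi_i)\le C\sigma^2\Big(\frac1d+\frac{k}{\min(s,s_0)\,d^3}\Big).$$
Since $d^3\ge k$, the Gaussian tail bound gives
$$\mathsf P\Big\{\max_{i\in L}|\xi_i|\ge\eta\Big\}\le2\sum_{s\ge1}e^{-csd^3/k}+16k\big(e^{-cd}+e^{-cs_0}\big)\le Ce^{-cd^3/k}+\frac1n .$$
Adding $\mathsf P(\mathcal E^c)$ completes the proof. ∎

### Proof of Theorem 3(b)

Both remaining converses use the following observation. Call $v=\mathbf e_i+\lambda$ a *masking vector* if $\lambda_i=0$ and $\lambda$ has at most $k-1$ nonzero entries. Given such a vector, set $x'_j=\delta(1+|\lambda_j|)$ on $\mathrm{supp}(\lambda)$ and $x'_j=0$ elsewhere. Then $x'$ and $x'+\delta v$ both lie in $\mathcal X$, and their supports differ. Testing between these two signals gives
$$P_e\ge Q\big(\delta\|Av\|_2/(2\sigma)\big).\tag{6}$$
The vector constructed below is a one-level analogue, for arbitrary graphs and subcodes, of the tree vectors in [9].

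Let $A_{(\ell)}$ be the submatrix formed by the $c_\ell$ rows of bin $\ell$, and suppose that $n_\ell$ columns meet this bin. Let $P_\ell$ be the orthogonal projection onto the row space of $A_{(\ell)}$. It is supported on an $n_\ell\times n_\ell$ block and has Frobenius norm at most $\sqrt{c_\ell}$. Hence
$$\sum_i\sum_\ell\|P_\ell\mathbf e_i\|_1\le\sum_\ell n_\ell\sqrt{c_\ell}\le nd,\qquad\sum_i\sum_\ell(P_\ell)_{ii}\le m .$$
By Markov's inequality, some index $i$ satisfies both
$$\sum_\ell\|P_\ell\mathbf e_i\|_1\le4d,\qquad\zeta:=\sum_\ell(P_\ell)_{ii}\le\frac{4m}n\le\frac12 .$$
These quantities do not depend on the signing, so we fix $i$ before drawing the signs.

Put $v^0=\mathbf e_i-\sum_\ell P_\ell\mathbf e_i$. Since $A_{(\ell)}P_\ell=A_{(\ell)}$,
$$A_{(\ell)}v^0=-\sum_{\ell'\ne\ell}A_{(\ell)}P_{\ell'}\mathbf e_i .$$
This vanishes if different bins are orthogonal.

For a random signing, write column $j$ of $A_{(\ell)}$ as $s_{\ell j}g_{\ell j}$. Then $(P_\ell)_{ji}=s_{\ell j}s_{\ell i}\pi_\ell(j,i)$, where $\pi_\ell$ is the projection before signing. Thus
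$$A_{(\ell)}v^0=-\sum_{\ell'\ne\ell}\sum_js_{\ell j}s_{\ell'j}s_{\ell'i}\,\pi_{\ell'}(j,i)\,g_{\ell j}.$$
For $j\ne i$, the sign products are distinct monomials of degree three. For $j=i$, they all equal $s_{\ell i}$. Distinct monomials are orthogonal. Using $\sum_\ell\|g_{\ell j}\|_2^2\le d$ and $\sum_j\pi_\ell(j,i)^2=\pi_\ell(i,i)$, we obtain
$$\mathbb E\|Av^0\|_2^2\le d(\zeta^2+\zeta)\le8dm/n .$$
With probability at least $1-\theta$, therefore, $\|Av^0\|_2^2\le8dm/(\theta n)$.

Write $v^0/(1-\zeta)=\mathbf e_i+\lambda$. Then $\lambda_i=0$ and $\|\lambda\|_1\le8d$. If $\lambda\ne0$, we sparsify it by Maurey's method [16]. Draw $k-1$ independent indices, each equal to $j$ with probability $|\lambda_j|/\|\lambda\|_1$. Let $\lambda'$ be the average of the corresponding vectors $\|\lambda\|_1\mathrm{sgn}(\lambda_j)\mathbf e_j$. Then $\mathbb E\lambda'=\lambda$, and
$$\mathbb E\|A(\mathbf e_i+\lambda')\|_2^2\le4\|Av^0\|_2^2+\frac{64d^3}{k-1}.$$
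Some realization is a masking vector that satisfies this bound. If $\lambda=0$, then $\mathbf e_i$ is one. In either case (6) gives the claim. ∎

### Proof of Theorem 4

*Part (a).* Take $c_0=1$ and $b_W=\lceil(k\log n/d)^2\rceil$. Let $h$ be the largest power of two with $hD\le d$; then $h\le k\le b$. The stated bounds on rows, weight and time follow from Sections III and IV. Since $\Delta<\delta/2$, Theorem 1 applies.

Choose the edges and signs of $W$ uniformly. The inner product of two distinct columns is a sum of $d$ independent centered variables, each bounded by $1$ and of variance $1/b_W$. By Bernstein's inequality and a union bound, some realization has all these inner products at most $\mu d$ in magnitude, where
$$\mu\le C\Big(\sqrt{\frac{\log n}{d\,b_W}}+\frac{\log n}d\Big)\le C\Big(\frac1k\sqrt{\frac d{\log n}}+\frac{\log n}d\Big).$$
The Hadamard inversion gives $\|z'\|_2\le\Delta\sqrt{bD/h}$. By Lemma 2, $\|p\|_1\le C\Delta k\sqrt{(\log n)/d}$. With $R_i=\Gamma_W(i)$, equation (3) yields
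$$|\xi_i|\le\Delta+\mu\|p\|_1\le C\Delta\Big(1+k\Big(\frac{\log n}d\Big)^{3/2}\Big)\le C_\beta\Delta<\frac\delta2 .$$
Thresholding therefore returns the exact support.

*Part (b).* We take a kernel vector with one large entry, as in [17], and sparsify it by discrepancy, as in [18]. We use the partial coloring theorem of Lovett and Meka [19], with starting point $0$ and, by compactness, zero tolerance:

> Let $u_1,\dots,u_R\in\mathbb R^s$ and $t_1,\dots,t_R\ge0$ satisfy $\sum_re^{-t_r^2/16}\le s/16$. Then some $\chi\in[-1,1]^s$ has at least $s/2$ coordinates in $\{\pm1\}$ and satisfies $|\langle u_r,\chi\rangle|\le t_r\|u_r\|_2$ for all $r$.

Let $P$ be the orthogonal projection onto the kernel of the first $2m$ columns of $A$. Its trace is at least $m$, so $P_{ii}\ge1/2$ for some $i$. Write $P\mathbf e_i/P_{ii}=\mathbf e_i+\lambda$. This vector lies in the kernel and has squared norm $1/P_{ii}\le2$. Hence $\lambda_i=0$ and $\|\lambda\|_1\le\Lambda:=\sqrt{2m}$.

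Suppose $\lambda$ has $N\ge k\ge64$ nonzero entries. Let $T$ index the $\lceil N/2\rceil$ of smallest magnitude, each of which is at most $2\Lambda/N$. For every row $r$, put $u_r=(A_{rj}\lambda_j)_{j\in T}$. Then
$$\sum_r\|u_r\|_2^2\le4|T|d\Lambda^2/N^2 .$$
Omit the zero vectors, and set $t_r=\vartheta/\|u_r\|_2$ with $\vartheta=46\Lambda\sqrt d/N$. Add the vector $(|\lambda_j|)_{j\in T}$ with threshold $0$. Since $e^{-a}\le1/a$, the sum in the hypothesis is at most
$$1+\frac{64|T|}{46^2}\le\frac{|T|}{16}.$$
Take the resulting $\chi$. After replacing it by $-\chi$ if necessary, at least $|T|/4$ of its coordinates equal $-1$.

Replace $\lambda_j$ by $(1+\chi_j)\lambda_j$ for $j\in T$. The added constraint keeps $\|\lambda\|_1$ unchanged. The support shrinks to size at most $7N/8$, and every entry of $A\lambda$ changes by at most $\vartheta$.

Repeat until fewer than $k$ nonzero entries remain. The values of $1/N$ over all steps sum to at most $8/k$. We obtain a masking vector $v$ with
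$$\|Av\|_\infty\le368\sqrt{2md}/k .$$
If $\delta\|Av\|_\infty\le2\Delta$, the measurement $Ax'+\frac\delta2Av$ is consistent with both $x'$ and $x'+\delta v$, whose supports differ. Successful recovery therefore forces $368\,\delta\sqrt{2md}>2\Delta k$, which is the claim. ∎

The converses in Theorems 2 and 4 cover all matrices. The converse in Theorem 3 covers random signings and matrices with orthogonal bins. It does not exclude a specially structured matrix with column weight below $k^{1/3}$.
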